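\documentclass[3p,12pt,times,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newproof{pf}{Proof}

\journal{}

\begin{document}
\begin{frontmatter}
\title{A short construction of minimal determinantal representations of bivariate polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short constructive proof that every complex bivariate polynomial $p$ of degree $n\ge 1$ equals $\det(A+xB+yC)$ for some $n\times n$ matrices $A$, $B$, and $C$, not necessarily symmetric. The elementary constructions of Dickson and Plestenjak start from a line that meets the curve $p=0$ in $n$ distinct points, so a polynomial with repeated factors has to be factorized first. Our proof needs neither such a line nor a factorization of $p$. We fill in a Hessenberg pencil one row at a time so that its $k$-th leading principal minor divides $p$ on the $k$-th of $n$ parallel lines. A count of zeros then shows that the determinant is $p$. In exact arithmetic the construction takes the roots of $n-1$ univariate polynomials of degree $n$ and ${\cal O}(n^4)$ further operations.
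\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a polynomial
\begin{equation}\label{eq:pol}
p(x,y)=\sum_{i+j\le n}p_{ij}\,x^iy^j
\end{equation}
with complex coefficients and total degree $n\ge 1$. A \emph{determinantal representation} of $p$ of order $m$ is a pencil $A+xB+yC$ of complex $m\times m$ matrices whose determinant is $p$. Such a determinant has degree at most $m$, so a representation of order $n$ is minimal.

The existence of minimal representations goes back to Dixon \cite{Dixon} and Dickson \cite{Dickson}. One reason to compute them is that they turn a system of two bivariate polynomial equations into a two-parameter eigenvalue problem \cite{PH}. For this purpose Plestenjak \cite{Plestenjak} gave an algorithm that finds a minimal representation of a square-free polynomial using only univariate root finding and linear systems. He covers the remaining polynomials by a square-free factorization. We prove his result in the following form, with one argument for all polynomials.

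\begin{thm}\label{thm:main}
For every $p\in\CC[x,y]$ of degree $n\ge 1$ there are $A,B,C\in\CC^{n\times n}$ such that
\[\det(A+xB+yC)=p(x,y).\]
They can be computed by finding the roots of $n-1$ univariate polynomials of degree $n$ and performing ${\cal O}(n^4)$ exact arithmetic operations. The only linear systems to be solved are triangular and of order less than $n$.
\end{thm}

The idea is to let the superdiagonal entries of a Hessenberg pencil vanish on \emph{different} parallel lines. On the $k$-th line the first $k-1$ of these entries are nonzero, which lets us prescribe the $k$-th leading principal minor there. The $k$-th entry is zero on that line, so the prescribed minor divides the whole determinant, however the later rows are chosen. These divisibility conditions, together with the terms of degree $n$, leave only one possibility for the determinant.

Section~\ref{sec:over} compares this approach with earlier ones. Sections~\ref{sec:pre} and~\ref{sec:rep} contain the proof, which uses none of the cited results, and the algorithm. Section~\ref{sec:ex} works through an example with a repeated factor, and Section~\ref{sec:conc} concludes.

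\section{Overview of earlier constructions}\label{sec:over}

Dixon \cite{Dixon} constructed symmetric representations of smooth plane curves. Modern treatments, which include singular curves, obtain representations from sheaves with vanishing cohomology \cite{Beauville,KV}. A related route passes through finite sets of points on the curve and the Hilbert--Burch theorem, see \cite{CM}.

The closest predecessors of our proof are the elementary constructions of Dickson \cite{Dickson} and Plestenjak \cite{Plestenjak}. Both have three stages.
\begin{enumerate}
\item[(a)] The polynomial is split into irreducible or square-free factors, which are treated separately.
\item[(b)] One shows that some line meets the curve in distinct points only, and moves this line to infinity. In \cite{Plestenjak} this rests on the theorems of Bertini and B\'ezout.
\item[(c)] The matrix is filled in one diagonal at a time to match the homogeneous parts of $p$ in decreasing degree. One has to isolate the contribution of each new diagonal to the determinant and deduce from (b) that certain products of linear factors are independent.
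\end{enumerate}
The use of a Hessenberg pencil with unknown constants in the lower triangle is due to Dickson. In homogeneous coordinates, all his superdiagonal entries vanish on the line from (b). With distinct lines, stages (a) and (b) disappear, and the independence needed in (c) becomes that of polynomials of degrees $0,1,\ldots,k-1$.

Two other constructions avoid a square-free factorization. Buckley and Plestenjak \cite{BP} obtain order $n$ for $n\le 5$ by treating each degree separately. The uniform representations of \cite{Uniform} exist in every degree and need no computation, but have order $2n-1$.

The two main steps of our proof have well-known counterparts. Step~2 is the row-by-row construction of a Hessenberg matrix whose leading principal submatrices have prescribed eigenvalues, see Kostant and Wallach \cite{KW} and Parlett and Strang \cite{PS}. Here it is applied with a different value of $y$ in each row. Step~3 ends with the uniqueness argument for interpolation at $1,2,\ldots,n$ points on $n$ lines, due to Berzolari and Radon, see \cite{Radon,CS}. Carnicer and Sauer \cite{CS} also study the syzygy matrices of such point sets. Our contribution is the pencil \eqref{eq:ansatz}, which joins these two steps into a proof of Theorem~\ref{thm:main}.

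\section{Preliminary transformation}\label{sec:pre}

We may assume that $p_{n0}=1$. Indeed, the coefficient of $x^n$ in $p(x,y+cx)$ is
\[\lambda=p_{n0}+p_{n-1,1}c+\cdots+p_{0n}c^n.\]
This is a nonzero polynomial in $c$, so $\lambda\ne0$ for some $c\in\{0,1,\ldots,n\}$. If a pencil $M(x,y)$ has determinant $\lambda^{-1}p(x,y+cx)$, then $M(x,y-cx)$ with its first row multiplied by $\lambda$ has determinant $p(x,y)$.

\section{Determinantal representation for an arbitrary polynomial}\label{sec:rep}

Let $p$ be as in \eqref{eq:pol} with $p_{n0}=1$, and fix any distinct numbers $\eta_1,\ldots,\eta_n\in\CC$. Each $p(x,\eta_k)$ is monic of degree $n$ and splits into linear factors. Multiplying any $k$ of them, we get
\begin{equation}\label{eq:g}
\text{a monic divisor $g_k(x)$ of $p(x,\eta_k)$ of degree $k$},\qquad k=1,\ldots,n.
\end{equation}
We look for a representation of the form
\begin{equation}\label{eq:ansatz}
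M(x,y)=\begin{bmatrix}
x+a_{11} & \eta_1-y & & \\
a_{21} & x+a_{22} & \ddots & \\
\vdots & \vdots & \ddots & \eta_{n-1}-y\\
a_{n1} & a_{n2} & \cdots & x+a_{nn}
\end{bmatrix}
+y\begin{bmatrix}
0 & 0 & \cdots & 0\\
\vdots & \vdots & & \vdots\\
0 & 0 & \cdots & 0\\
p_{0n} & p_{1,n-1} & \cdots & p_{n-1,1}
\end{bmatrix},
\end{equation}
where the entries above the superdiagonal are zero and the constants $a_{kj}$, $j\le k$, are unknown.

Let $M_k$ be the leading $k\times k$ block of $M$, and put $q_k=\det M_k$ and $q_0=1$. Deleting row $k$ and column $j$ from $M_k$ leaves a block lower triangular matrix. Its diagonal blocks are $M_{j-1}$ and a triangular matrix with diagonal $\eta_j-y,\ldots,\eta_{k-1}-y$. The cofactors of the last row of $M_k$ are therefore
\begin{equation}\label{eq:w}
w_{kj}=q_{j-1}\prod_{i=j}^{k-1}(y-\eta_i),\qquad j=1,\ldots,k,
\end{equation}
and expansion along this row gives
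\begin{equation}\label{eq:q}
q_k=u_k+\sum_{j=1}^k a_{kj}w_{kj},\qquad
u_k=\begin{cases}
xq_{k-1}, & k<n,\\[1mm]
xq_{n-1}+y\sum_{j=1}^n p_{j-1,n-j+1}w_{nj}, & k=n.
\end{cases}
\end{equation}
Note that $u_k$ and $w_{kj}$ involve only the unknowns in rows $1,\ldots,k-1$.

\begin{thm}\label{thm:rows}
Let $p$ have degree $n\ge1$ and $p_{n0}=1$, let $\eta_1,\ldots,\eta_n$ be distinct, and let $g_1,\ldots,g_n$ be as in \eqref{eq:g}. There is exactly one choice of the constants in \eqref{eq:ansatz} such that
\begin{equation}\label{eq:cond}
q_k(x,\eta_k)=g_k(x),\qquad k=1,\ldots,n.
\end{equation}
For this choice, $\det M(x,y)=p(x,y)$.
\end{thm}

\begin{pf}
\emph{Step 1: the terms of highest degree.}
For $k<n$ the linear part of $M_k$ is upper triangular with $x$ on the diagonal, so the homogeneous part of highest degree in $q_k$ is $x^k$. By \eqref{eq:w}, that of $w_{nj}$ is $x^{j-1}y^{n-j}$. By \eqref{eq:q}, that of $q_n$ is
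\[x^n+\sum_{j=1}^n p_{j-1,n-j+1}\,x^{j-1}y^{n-j+1},\]
the same as in $p$. Hence the residual $r=p-q_n$ has total degree at most $n-1$, whatever the constants are.
\medskip

\noindent\emph{Step 2: the choice of row $k$.}
Suppose that rows $1,\ldots,k-1$ have been chosen. By \eqref{eq:q}, the $k$-th condition in \eqref{eq:cond} reads
\begin{equation}\label{eq:sys}
\sum_{j=1}^k a_{kj}\,w_{kj}(x,\eta_k)=g_k(x)-u_k(x,\eta_k).
\end{equation}
By Step~1, $q_{j-1}(x,\eta_k)$ is monic of degree $j-1$. As $\eta_k\ne\eta_i$ for $i<k$, the polynomial $w_{kj}(x,\eta_k)$ has degree exactly $j-1$. These $k$ polynomials thus form a basis of the polynomials of degree less than $k$. The right side of \eqref{eq:sys} lies in this space, being a difference of two monic polynomials of degree $k$. So \eqref{eq:sys} has exactly one solution $a_{k1},\ldots,a_{kk}$.
\medskip

\noindent\emph{Step 3: the residual is zero.}
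For $k<n$ the entry $\eta_k-y$ vanishes at $y=\eta_k$, so $M(x,\eta_k)$ is block lower triangular with first block $M_k(x,\eta_k)$. Hence $g_k$ divides $q_n(x,\eta_k)$, and by \eqref{eq:cond} this also holds for $k=n$. Since $g_k$ divides $p(x,\eta_k)$ as well, it divides $r(x,\eta_k)$ for every $k$.

Suppose that $r\ne0$ and write $r=r_0(y)+r_1(y)x+\cdots+r_d(y)x^d$ with $r_d\ne0$. By Step~1 we have $d\le n-1$ and $\deg r_d\le n-1-d$. For $k=d+1,\ldots,n$ the polynomial $r(x,\eta_k)$ is a multiple of $g_k$ of degree less than $k$, so it is zero. Thus $r_d$ has the $n-d$ distinct zeros $\eta_{d+1},\ldots,\eta_n$, more than its degree allows. Therefore $r=0$. \qed
\end{pf}

Together with Section~\ref{sec:pre}, this proves the existence statement of Theorem~\ref{thm:main} and the correctness of the following procedure.

\begin{alg}\label{alg:rows}\rm
The input is a polynomial $p\in\CC[x,y]$ of degree $n\ge1$. The output is a determinantal representation of $p$ of order $n$.
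\begin{enumerate}
\item Find $c$ and $\lambda$ as in Section~\ref{sec:pre} and replace $p$ by $\lambda^{-1}p(x,y+cx)$. Choose distinct $\eta_1,\ldots,\eta_n$.
\item For $k=1,\ldots,n-1$ compute the roots $\xi_{k1},\ldots,\xi_{kn}$ of $p(x,\eta_k)$, with multiplicity and in any order, and set $g_k=(x-\xi_{k1})\cdots(x-\xi_{kk})$. Set $g_n=p(x,\eta_n)$.
\item For $k=1,\ldots,n$ form \eqref{eq:sys} by running \eqref{eq:w} and \eqref{eq:q} with $y=\eta_k$, and solve it for $a_{k1},\ldots,a_{kk}$.
\item Return $M(x,y-cx)$ with its first row multiplied by $\lambda$.
\end{enumerate}
\end{alg}

It remains to count the operations. The substitution in line~1 takes ${\cal O}(n^3)$ of them, and so does line~2 apart from the roots. Forming \eqref{eq:sys} takes ${\cal O}(k^2)$ additions, scalings, and multiplications by $x$ of univariate polynomials of degree at most $k$, hence ${\cal O}(k^3)$ operations. The coefficient of $x^{k-1}$ in \eqref{eq:sys} gives $a_{kk}$ directly. The other coefficients give a nonsingular triangular system of order $k-1$, which is solved in ${\cal O}(k^2)$ operations. The total is ${\cal O}(n^4)$, and the proof of Theorem~\ref{thm:main} is complete.

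\begin{rem}\rm
The proof of Theorem~\ref{thm:rows} is valid over any field that contains the numbers $\eta_k$ and the coefficients of $p$ and of the divisors $g_k$. In particular, Theorem~\ref{thm:main} holds over every algebraically closed field, with $c$ chosen among any $n+1$ distinct elements.

A real univariate polynomial of degree $n$ with a real root has real divisors of all degrees up to $n$. So if $p$ is real, $p_{n0}=1$, and the $\eta_k$ are real numbers for which $p(x,\eta_k)$ has a real root, then the matrices can be taken real. After the real substitution of Section~\ref{sec:pre}, this applies to every real polynomial of odd degree.
\end{rem}

\section{A worked example}\label{sec:ex}

\begin{exm}\rm
Let $p(x,y)=(x^2+y^2-1)^2$. No line meets this curve in four distinct points. We have $p_{40}=p_{04}=1$, $p_{22}=2$, and $p_{31}=p_{13}=0$. For $(\eta_1,\eta_2,\eta_3,\eta_4)=(0,1,-1,2)$ the polynomials $p(x,\eta_k)$ are $(x^2-1)^2$, $x^4$, $x^4$, and $(x^2+3)^2$, and we choose
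\[g_1=x-1,\qquad g_2=x^2,\qquad g_3=x^3,\qquad g_4=(x^2+3)^2.\]
The conditions \eqref{eq:cond} determine the rows in turn.
\begin{itemize}
\item ($k=1$) From $x+a_{11}=x-1$ we get $a_{11}=-1$ and $q_1=x-1$.
\item ($k=2$) From $(x+a_{22})(x-1)+a_{21}=x^2$ we get $a_{22}=a_{21}=1$ and $q_2=x^2+y-1$.
\item ($k=3$) From $(x+a_{33})(x^2-2)-2a_{32}(x-1)+2a_{31}=x^3$ we get $a_{33}=0$, $a_{32}=-1$, $a_{31}=1$, and $q_3=x^3+y^2-1$.
\item ($k=4$) From
\[(x+a_{44})(x^3+3)+3(a_{43}+4)(x^2+1)+3a_{42}(x-1)+6(a_{41}+2)=(x^2+3)^2\]
we get $a_{44}=0$, $a_{43}=-2$, $a_{42}=-1$, and $a_{41}=-2$.
\end{itemize}
The resulting pencil is
\[A+xB+yC=\begin{bmatrix}
x-1 & -y & 0 & 0\\
1 & x+1 & 1-y & 0\\
1 & -1 & x & -1-y\\
y-2 & -1 & 2y-2 & x
\end{bmatrix}.\]
Expansion along the last row confirms that its determinant is
\[x^4+(y^2-1)(2x^2+y^2-1)=(x^2+y^2-1)^2.\]
\end{exm}

\section{Conclusions}\label{sec:conc}

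A minimal determinantal representation of any nonconstant complex bivariate polynomial follows from one cofactor expansion and a count of the zeros of a univariate polynomial. Multiple roots, singular points, and repeated factors need no separate treatment, because after the normalization $p_{n0}=1$ we divide only by differences of the numbers $\eta_k$, which are ours to choose.

As in \cite{Plestenjak}, the matrices are in general not symmetric. Algorithm~\ref{alg:rows} uses roots of $p$ on $n-1$ lines, whereas the algorithm of \cite{Plestenjak} uses a single line for a square-free polynomial. Our statements concern exact arithmetic. We have not studied how the choice of the $\eta_k$ and $g_k$ affects rounding errors.

\end{document}
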